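# Trading Samples for Time: An ETH-Tight Exponent for Stochastic Bilevel Optimization with a Linearly Constrained Quadratic Lower Level at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how running time trades against sample size when finding a $(\delta,\epsilon)$-Goldstein stationary point of a linearly constrained stochastic bilevel problem. In our model the lower level is a quadratic program whose Hessian has condition number at most 2. Everything is known except the mean of a linear term with bounded variance.

Fix $\delta,\epsilon\le 2^{-30}$, and let $n$ be the upper-level dimension. Given $N$ samples, with $N$ above a constant, a restart method finds a stationary point in time $2^{O(n/N)}$ times a polynomial in the input length. Under the randomized Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor for every nondecreasing, efficiently computable budget $N=o(n/\log n)$. The hard instances have up to $2^{O(\sqrt{(n/N)\log n})}$ constraints. Thus a constant number of samples suffices statistically, while under randomized ETH the sample complexity of polynomial-time methods is $\Theta(n/\log n)$.

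## 1 Introduction

A bilevel problem evaluates its objective at the solution of a second problem:

$$\min_{x\in\mathbb R^n}F(x):=f(x,y^*(x)),\qquad y^*(x)=\operatorname*{arg\,min}_{y\in Y}\ \mathbb E_\zeta\, g(x,y;\zeta). \tag{1}$$

When $Y$ is a polyhedron, changes of the active set make $F$ nonsmooth, and the usual target is a Goldstein stationary point. For deterministic problems, Kornowski et al. [15] obtain a dimension-free rate given exact lower-level multipliers. Phan and Wang [20] propose to use approximate primal and dual solutions instead. They state a rate of $\tilde O(\delta^{-1}\epsilon^{-5})$ stochastic gradient calls, treat $\delta$ as fixed, and suggest variance reduction and one-sided noise as routes to improvement.

We study how far any such improvement can go. We give the algorithm the whole problem, including all Hessians and constraints, except for one mean vector in the lower level. It may reuse its samples and compute anything from them. With $N$ samples it knows $F$ uniformly to accuracy $O(N^{-1/2})$, so there is no dimension-dependent statistical obstacle. The remaining question is how long it takes to turn this knowledge into a stationary point.

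Our contributions concern the quadratic model of Section 3, with input length $\mathsf L$:

- **An algorithm for every large enough sample size.** For $N\ge2^{22}\delta^{-2}\epsilon^{-4}$, a restart method runs in time $\exp\big(O(n/(N\delta^2\epsilon^4))\big)$ times a polynomial (Theorem 5.1).
- **A matching lower bound.** Assume randomized ETH and fix $\delta,\epsilon\le2^{-30}$. There is $c_*>0$ such that time $2^{c_*n/N}\operatorname{poly}(\mathsf L)$ is impossible for every nondecreasing, efficiently computable $N=o(n/\log n)$ (Theorem 5.2).
- **The sample complexity of polynomial time.** Under the same hypothesis and at the same accuracy, $O(n/\log n)$ samples suffice and $o(n/\log n)$ do not (Corollary 5.3).

Our instances satisfy the assumptions of [20] with absolute constants, when the bound on $\nabla g$ is read on bounded sets. So, under randomized ETH, no polynomial-time method has a sample bound that depends only on $\delta$, $\epsilon$ and those constants. The rate stated in [20] cannot hold in this sense. Its inner-loop count (Lemma 4.5 there) uses linear convergence of a stochastic solver, which bounded variance alone does not provide.

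## 2 Related Work

**Bilevel optimization with linear constraints.** For deterministic problems, [15] gives $\tilde O(n\delta^{-1}\epsilon^{-3})$ calls in general and $\tilde O(\delta^{-1}\epsilon^{-4})$ calls with exact multipliers. Khanduri et al. [13] obtain a dimension-free iteration bound with a stochastic upper level. They assume that approximate lower-level solutions have the correct active set.

**Oracle lower bounds.** For unconstrained stochastic bilevel problems, Gu, Wu and Yang [11] and Pan and Yang [19] prove lower bounds of order $\epsilon^{-6}$. For single-level Lipschitz problems, Goldstein stationarity has dimension-free rates [23], and the rate $\delta^{-1}\epsilon^{-3}$ of [9] is optimal [14]. These results count oracle calls. Our lower bound concerns computation, in a model where a constant number of calls contains enough information.

**Computational–statistical tradeoffs.** The closest work in method is that of Blanc, Koch, Strassle and Tan [5]. They derive tradeoffs for PAC learning from worst-case assumptions, including ETH, by encoding a witness in the data distribution. We follow that strategy. Talwar [22] hides an encoded satisfying assignment in a Lipschitz function to show that global optimization is hard. Here we must make *stationarity* hard, use only one quadratic program, and lose only constant factors.

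**Tools.** Our relaxation draws on lift-and-project methods [3, 21] and color coding [1]. Our ideal norm is built from the dual of the $k$-support norm [2]. Li, Liu and You [17] embed ReLU networks in parametric quadratic programs. Our embedding uses the classical complementarity objective [8] and keeps track of norms. The algorithm's inner loop adapts the online-to-nonconvex conversion [9]. A similar logarithmic gain from trying many directions occurs in approximating the diameter of a convex body [6].

## 3 Problem Formulation

We consider (1) with

$$f(x,y)=\sqrt{1+\|x\|^2}+c^\top y,\qquad g(x,y;\zeta)=\tfrac12y^\top Qy-y^\top(Px+\zeta),\qquad Y=\{y:By\le\beta\}. \tag{2}$$

The algorithm receives the rational data $(c,Q,P,B,\beta)$ and $N$ independent rational samples of $\zeta$. Their total bit length is $\mathsf L$. The mean $b=\mathbb E\zeta$ is unknown. A stochastic gradient call reveals exactly one sample, so our lower bounds also apply to stochastic first-order methods.

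Unmarked norms are Euclidean or spectral, and $\log$ has base 2.

### 3.1 Assumptions

**Assumption 3.1 (Data).** We have $I\preceq Q\preceq2I$, $\ \|c\|,\|P\|,\|B\|\le1$, and $\beta\ge0$. At every point of $Y$ the active rows of $B$ are linearly independent (LICQ).

**Assumption 3.2 (Noise).** We have $\|b\|\le1$ and $\mathbb E\|\zeta-b\|^2\le1$.

The lower-level solution is 1-Lipschitz in $Px+b$. Hence $F$ is 2-Lipschitz and $F(0)-\inf F\le1$. The same holds for the function $\hat F$ obtained by replacing $b$ with any $\hat b$, and

$$\sup_x|\hat F(x)-F(x)|\le\|\hat b-b\|. \tag{3}$$

Also $\|\nabla g\|=O(1+\|x\|+\|y\|)$. A global bound on $\nabla g$ is incompatible with strong convexity.

Only the lower bounds use the next assumption.

**Assumption 3.3 (Randomized ETH).** For some $s_0>0$, no bounded-error randomized algorithm decides 3-SAT on $k$ variables in time $O(2^{s_0k})$.

By Calabro et al. [7], the same then holds, with some $s_1>0$, for formulas promised to have at most one satisfying assignment.

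### 3.2 Goldstein Stationarity

**Definition 3.1 ([10]).** Let $\partial_\delta F(x)=\operatorname{conv}\bigcup_{\|x'-x\|\le\delta}\partial F(x')$, where $\partial$ is the Clarke subdifferential. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta F(x))\le\epsilon$.

An algorithm *solves* (2) if it returns such a point with probability at least $2/3$ on every instance satisfying Assumptions 3.1 and 3.2.

## 4 Construction and Error Analysis of the Hard Instance

We hide a satisfying assignment in a direction along which the objective has constant slope. Lemmas 4.1 and 4.2 build this slope from a norm that depends on the assignment. Lemmas 4.3 and 4.4 replace that norm with one computed from the formula alone. Lemmas 4.5 and 4.6 turn the result into an instance of (2), and Theorem 4.1 collects the conclusions.

### 4.1 Encoding and Sparse Coding

Let $\varphi$ be a 3-CNF on $k$ variables with at most one satisfying assignment. Throughout this section,

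$$100\log n\le k\le \frac{n}{C_1N}, \tag{4}$$

where $C_1$ is a large absolute constant. Asymptotic notation refers to $n\to\infty$ and hides only absolute constants.

Call a size or running time *short* if it is $2^{O(\sqrt{k\log n})}$. A *description* of a polyhedron is a rational linear system that projects onto it. By linear programming duality, products, intersections, polars, dual cones and homogenizations have descriptions computable in polynomial time.

Let $K$ be the largest power of 4 with $K\le\sqrt{k/\log n}$, and let $J=4K$. Let $\Sigma$ be the field with $2^{\lceil k/K\rceil}$ elements, and set $\Omega=[J]\times\Sigma$. Both $|\Sigma|$ and $n^J$ are short, and $|\Sigma|\ge n^{10}$.

Pad $\varphi$ with variables forced to zero, so that assignments are elements of $\Sigma^K$. Encode assignments by a Reed–Solomon code of length $J$. Restricting the codeword to any $K$ positions gives an $\mathbb F_2$-linear bijection from assignments to $\Sigma^K$.

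If $\varphi$ is satisfiable and its assignment has codeword $(a_1^*,\dots,a_J^*)$, call the $J$ coordinates $(j,a_j^*)\in\Omega$ *true*. Otherwise no coordinate is true. Let $\chi\in\{0,1\}^\Omega$ indicate the true coordinates.

Choose a power of two $\eta$ with $10^{-7}/N\le\eta^2\le10^{-6}/N$, and put $\tau=\eta/\sqrt J$. Let $d$ be the largest power of 4 with $d\le n$. Let $\Xi\in\mathbb R^{n\times\Omega}$ have independent uniform entries $\pm d^{-1/2}$ in its first $d$ rows, and zeros elsewhere.

The restricted isometry theorem [4] states that if $d\ge C\tau^{-2}\log|\Omega|$ for an absolute constant $C$, then with probability $1-o(1)$,

$$\|\Xi_S^\top\Xi_S-I\|\le10^{-3}\quad\text{for all column sets }S\text{ with }|S|\le3/\tau^2. \tag{5}$$

Since $\tau^{-2}\log|\Omega|=O(Nk)$, the theorem applies when $C_1$ is large, and then also $3/\tau^2\le n$. We condition on (5).

For $v\in\mathbb R^\Omega\times\mathbb R^\Omega$, define $z=(z^+,z^-)$ by

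$$z(x,v)=\operatorname*{arg\,min}_{z\ge0}\ \|x-\Xi(z^+-z^-)\|^2+\|v-z\|^2+(1+\tau\mathbf 1^\top z)^2. \tag{6}$$

Set $v^*=2\tau(\chi,\chi)$ and $e=\Xi\chi/\sqrt J$. The last term of (6) sets small coefficients to zero. The vector $v^*$, whose norm is only $O(N^{-1/2})$, removes this threshold on the true coordinates.

**Lemma 4.1 (Sparse Response).** Let $\|x\|\le1/2$ and $z=z(x,v^*)$.

(i) Each of $z^+,z^-$ has at most $n$ nonzero entries, and $\|z\|\le2$.

(ii) For each true $\omega$, at least one of $z^+_\omega,z^-_\omega$ is positive.

(iii) As $x$ moves with velocity $e$, the vector $z$ is piecewise affine. On each open piece with constant support, $\|\dot z-\bar z\|\le0.002$ for some $\bar z$ satisfying $\pm\bar z^\pm_\omega\ge1/(3\sqrt J)$ whenever $\omega$ is true and $z^\pm_\omega>0$.

### 4.2 A Hidden Slope

For a norm $\|\cdot\|_\bullet$ on $\mathbb R^\Omega$, let

$$\operatorname{prox}_\bullet(z)=\operatorname*{arg\,min}_r\ \|r-z\|^2+\|r\|_\bullet^2.$$

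This is the first component of the projection of $(z,0)$ onto the cone $\{(r,t):\|r\|_\bullet\le t\}$. For $\Delta\in\mathbb R^\Sigma$, let $t(\Delta)$ be the last component of the projection of $(\Delta,0)$ onto $\{(r,t):\|r\|_\infty\le t\}$. Define

$$G_\bullet(x,v)=\frac1{\sqrt J}\sum_{j=1}^J\big[t(\Delta_j^+)-t(\Delta_j^-)\big],\qquad \Delta^\pm=\operatorname{prox}_\bullet(z^\pm)-\tfrac12z^\pm, \tag{7}$$

where $z=z(x,v)$ and the subscript $j$ selects the block $\{j\}\times\Sigma$. The *ideal norm* is

$$\|r\|_\circ^2=\max_{\theta\in\Theta^\circ}\sum_\omega\theta_\omega r_\omega^2,\qquad\Theta^\circ=\{\theta\in[0,1]^\Omega:\langle\theta,\chi\rangle\le K\}.$$

It counts the $K$ largest squares among the true coordinates, and all other squares.

**Lemma 4.2 (Slope).** On the ball $\|x\|\le1/2$, the function $G_\circ(\cdot,v^*)$ vanishes if $\varphi$ is unsatisfiable. Otherwise it increases at rate at least $1/50$ as $x$ moves with velocity $e$.

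### 4.3 Approximating the Ideal Norm

Computing the ideal norm on all vectors would decide $\varphi$. By Lemma 4.1 we need it only on sparse vectors, where a short linear program is enough. Put $\kappa=n^{-4}$.

**Lemma 4.3 (Relaxation on Sparse Vectors).** From $\varphi$ one can compute, in short time, a description of a polytope $\mathcal P\subset\mathbb R_+^\Omega$ such that $\chi\in\mathcal P$ and

$$\langle\theta,\pi\rangle\le\max\{K,\langle\theta,\chi\rangle\}+\kappa$$

for all $\pi\in\mathcal P$ and all $\theta\in[0,1]^\Omega$ with at most $n$ nonzero entries.

*Proof sketch.* For every hash function in a small family, the polytope records a joint distribution of the hashes of all $J$ symbols. Some hash function separates the support of $\theta$ and sends almost no other mass to the same buckets. The hashes then identify the symbols, so linear inequalities can check the clauses.

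**Lemma 4.4 (Approximation Error).** From $\varphi$ one can compute, in short time, a description of the unit ball of a polyhedral norm $\|\cdot\|_C$ such that $|G_C(x,v^*)-G_\circ(x,v^*)|=O(n^{-2})$ for $\|x\|\le1/2$.

### 4.4 A Single Lower-Level Problem

**Lemma 4.5 (Quadratic Representation).** In short randomized time one can compute $Q,E,c,B,\beta$ with $I\preceq Q\preceq2I$, $\|E\|\le1/4$, $\|c\|\le1/16$, $\|B\|\le1$ and $\beta\ge0$, such that

$$\Psi(x,v):=c^\top\operatorname*{arg\,min}_{By\le\beta}\big\{\tfrac12y^\top Qy-y^\top E(x,v,1)\big\}$$

satisfies $|\Psi(x,v)-2^{-20}G_C(x,v)|\le n^{-2}$ for $\|x\|,\|v\|\le1$. LICQ holds with probability at least $1-1/n$.

Small errors in value can still create stationary points. Averaging shifted copies removes them.

**Lemma 4.6 (From Values to Gradients).** Let $\psi:\mathbb R^n\to\mathbb R$ be 1-Lipschitz and agree at each point with one of $2^p$ affine functions, where $p\ge1$. Let $\psi^\circ$ be Lipschitz, with $|\psi-\psi^\circ|=O(n^{-2})$ on $\|x\|\le1/2$. Let $s$ be uniform on $[-\frac1{4n},\frac1{4n}]^n$. Take $T\ge n^4p$ independent copies $s_i$, each rounded with Euclidean error at most $4^{-p}n^{-3}$.

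With probability $1-o(1)$, for almost every $x$ with $\|x\|\le1/4$ there is $x'$ with $\|x'\|\le1/4$ such that

$$\Big\|\frac1T\sum_i\nabla\psi(x+s_i)-\mathbb E\nabla\psi^\circ(x'+s)\Big\|=O(n^{-1/2}).$$

**Theorem 4.1 (Hard Instance).** Assume (4), and let $\delta,\epsilon\le2^{-30}$. From $\varphi$ one can compute, in short randomized time, data for (2) and a vector $b_0$ with $\|b_0\|\le1/2$. With probability $1-o(1)$, Assumption 3.1 and the following statements hold.

(i) If $\varphi$ is unsatisfiable and $b=b_0$, every $(\delta,\epsilon)$-stationary point has $\|x\|<2^{-27}$.

(ii) If $\varphi$ is satisfiable, there is $b_1$ with $\|b_1\|\le10^{-3}N^{-1/2}$ such that, for $b=b_0+b_1$, every $(\delta,\epsilon)$-stationary point has $\|x\|\ge2^{-27}$.

The reduction never computes $b_1$. It needs only that $b_1$ exists and can be hidden from $N$ samples.

## 5 Restart Algorithm and Complexity Analysis

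Let $\hat b$ be the sample mean, $\hat F$ the corresponding objective, and $U(x)=\mathbb E\hat F(x+\rho Z)$ with $Z\sim\mathcal N(0,I_n)$. Set

$$\rho=\frac{\delta}{4\big(\sqrt n+\sqrt{2\ln(12/\epsilon)}\big)},\quad \ell=\frac{24}{\epsilon\sqrt N},\quad M=\Big\lceil\frac{64}{\epsilon^2}\Big\rceil,\quad R=\Big\lceil\frac{2^{10}}{\epsilon^2}\,e^{M\ell^2/\rho^2}\ln\frac{10^4}{\delta\epsilon}\Big\rceil .$$

**Algorithm 1 (Restarted Direction Search).** Start at $x=0$. Repeat the following for at most $\lceil256/(\delta\epsilon)\rceil+1$ rounds, and return the final $x$.

1. Run $R$ independent trials. Each trial starts from $u_1=0$ and does the following for $t=1,\dots,M$:
   - Draw $s_t\sim\mathrm{Unif}[0,1]$ and $Z_t\sim\mathcal N(0,I_n)$.
   - Compute $g_t=\nabla\hat F(x-\frac\delta2s_tu_t+\rho Z_t)$.
   - Let $u_{t+1}$ be the projection of $u_t+g_t/(2\sqrt M)$ onto the unit ball.
2. For every candidate $x'=x-\frac\delta2u_t$, estimate $U(x)-U(x')$ to within $\delta\epsilon/128$ by Monte Carlo.
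3. If some estimate is at least $\delta\epsilon/64$, move to that candidate. Otherwise stop.

**Theorem 5.1 (Upper Bound).** Let $\delta,\epsilon\in(0,1]$ and $N\ge2^{22}\delta^{-2}\epsilon^{-4}$. Algorithm 1 solves (2) from $N$ samples in time

$$\exp\!\Big(O\Big(\frac{n}{N\delta^2\epsilon^4}\Big)\Big)\cdot\operatorname{poly}(\mathsf L,1/\delta,1/\epsilon).$$

*Proof sketch.* If $x$ is not stationary for $F$, then $\hat F$ has positive average slope over segments of length $\ell$ in some unknown direction. A trial would make progress if its Gaussians were randomly shifted along such a segment. A change of measure shows that unshifted trials also make progress, at a cost of $e^{M\ell^2/\rho^2}$ in probability.

**Theorem 5.2 (Lower Bound).** Under Assumption 3.3 there is $c_*>0$ with the following property. Fix $\delta,\epsilon\le2^{-30}$. Let $N=N(n)\ge1$ be nondecreasing, computable in time $\operatorname{poly}(n)$, and $o(n/\log n)$. Then no randomized algorithm solves (2) from $N$ samples in time

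$$2^{c_*n/N}\operatorname{poly}(\mathsf L).$$

This holds even on instances with $\mathsf L\le2^{O(\sqrt{(n/N)\log n})}$.

For example, with $\lceil n^a\rceil$ samples and $0<a<1$, the optimal exponential factor is $2^{\Theta(n^{1-a})}$.

**Corollary 5.3 (Polynomial Time).** Fix $\delta,\epsilon\le2^{-30}$. Problem (2) can be solved in polynomial time from $O(n/\log n)$ samples. Under Assumption 3.3, it cannot be solved in polynomial time from $o(n/\log n)$ samples.

**Remark 5.1 (Approximate Primal–Dual Solutions).** The lower bounds persist if the algorithm may also call a solver that returns $y^*(x)$ and $B^\top\lambda^*(x)$ with arbitrary errors of norm at most $N^{-1/2}$. Here $\lambda^*$ is the lower-level multiplier. Indeed, $B^\top\lambda^*=Px+b-Qy^*$, so both quantities change by at most $3\|b_1\|$ between the means $b_0$ and $b_0+b_1$. The reduction can answer every call using $b_0$.

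## 6 Conclusion and Future Work

For model (2) at fixed small accuracy, and under randomized ETH, the optimal exponential factor in the running time is $2^{\Theta(n/N)}$. Sample reuse, variance reduction and exact Hessians cannot improve it.

The result has four limitations.

- We do not determine how the constant in the exponent depends on $\delta$ and $\epsilon$.
- The hard polyhedra have many constraints and satisfy LICQ with no useful quantitative bound. Sample bounds that grow polynomially with the number of constraints, or with their conditioning, are not excluded.
- The hard noise has bounded variance but takes rare large values.
- The upper bound relies on (3), so it does not cover general noise in the quadratic terms.

Our proofs also leave open whether the same tradeoff holds for box constraints or Gaussian noise.

## A Appendix

We use one elementary fact repeatedly. The minimizer of a strongly convex quadratic subject to $p$ linear inequalities is continuous in the linear term. It always agrees with one of at most $2^p$ affine maps of that term, one for each active set.

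### Proof of Lemma 4.1

Write $r=x-\Xi(z^+-z^-)$ and $s=1+\tau\mathbf 1^\top z$, and let $\xi_\omega$ denote the columns of $\Xi$. At $z=0$ the objective in (6) is at most $\frac14+8\eta^2+1\le2$. Hence

$$\|r\|\le1,\qquad \|z-v^*\|\le1,\qquad 1\le s\le\sqrt2.$$

In particular $\|z\|\le2$. The optimality conditions are

$$z^\pm_\omega=\big(2\tau\chi_\omega\pm\langle\xi_\omega,r\rangle-\tau s\big)_+. \tag{8}$$

Since $s<2$, part (ii) follows.

Let $S$ be the set of $\omega$ with $z^+_\omega+z^-_\omega>0$. Every $\omega\in S$ that is not true has $|\langle\xi_\omega,r\rangle|>\tau$. A set $S'$ of $2/\tau^2$ such coordinates would give $\|\Xi_{S'}^\top r\|^2>2$, contradicting (5). Therefore $|S|\le2/\tau^2+J\le3/\tau^2\le n$, which proves (i).

For (iii), restrict $z$ to its positive entries, of which there are at most $6/\tau^2$. Let $D$ be the map $z\mapsto z^+-z^-\in\mathbb R^S$, so $\|D\|\le\sqrt2$. Let $\Gamma=\Xi_S^\top\Xi_S$. By (ii), $S$ contains the support of $\chi$. Differentiating (8) gives

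$$\Lambda\dot z=D^\top\Gamma\chi/\sqrt J,\qquad \Lambda:=I+D^\top\Gamma D+\tau^2\mathbf 1\mathbf 1^\top\succeq I.$$

Define $\bar z$ by $(I+D^\top D)\bar z=D^\top\chi/\sqrt J$. It vanishes off the true coordinates. On a true coordinate, $\pm\bar z_\omega^\pm$ equals $1/(2\sqrt J)$ if only that entry of $z$ is positive, and $1/(3\sqrt J)$ if both are. Thus $\|\chi/\sqrt J-D\bar z\|\le1/2$ and $|\mathbf 1^\top\bar z|\le\sqrt J/2$. Now

$$\Lambda(\dot z-\bar z)=D^\top(\Gamma-I)(\chi/\sqrt J-D\bar z)-\tau^2\mathbf 1\mathbf 1^\top\bar z.$$

The right side has norm at most $\frac{\sqrt2}2\cdot10^{-3}+\frac{\sqrt6}2\eta\le0.002$. ∎

### Proof of Lemma 4.2

On coordinates that are not true, the prox problem is scalar and returns $z^\pm_\omega/2$. So $\Delta^\pm$ vanishes there. This settles the unsatisfiable case.

Suppose $\varphi$ is satisfiable. Let $u\in\mathbb R_+^J$ be the true coordinates of $z^+$ or of $z^-$, and let $p$ of them be positive. Let $r$ be the corresponding part of the prox, and put $\phi(u)=\sum_j(r_j-u_j/2)$.

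If $p\le K$, then $r=u/2$ and $\phi(u)=0$. If $p>K$, choose $\lambda>0$ by continuity so that the numbers

$$\theta_j=\min\{1,(u_j/\lambda-1)_+\}$$

sum to $K$. For this $\theta$, the vector $r_j=u_j/(1+\theta_j)$ minimizes $\|r-u\|^2+\sum_j\theta_jr_j^2$. It has $r_j\ge\lambda$ where $\theta_j=1$, $r_j=\lambda$ where $0<\theta_j<1$, and $r_j\le\lambda$ where $\theta_j=0$. Hence $\theta$ maximizes $\sum_j\theta_jr_j^2$ subject to $\theta\in[0,1]^J$ and $\sum_j\theta_j\le K$. The pair is a saddle point, so $r$ is the prox. Note that $r\ge u/2$.

Split the support of $u$ into sets $T_0,T_*,T_1$, according to whether $\theta_j$ is zero, fractional or one. Let their sizes be $p_0,p_*,p_1$, and put $K'=K-p_1\in[0,p_*]$. Since $\sum_{T_*}u_j=\lambda(p_*+K')$,

$$\phi(u)=\frac12\sum_{T_0}u_j+\frac{p_*-K'}{2(p_*+K')}\sum_{T_*}u_j,$$

where the last term is absent if $p_*=0$. The coefficients sum to at least $p_0/2+(p_*-K')/4\ge(p-K)/4$.

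In both cases, $\phi(u)$ equals one of finitely many linear forms. The coefficients of this form lie in $[0,1/2]$, vanish off the support of $u$, and sum to at least $(p-K)/4$. As $\phi$ is continuous, any segment with constant support splits into finitely many pieces, on each of which one such form applies.

Each block $\Delta_j^\pm$ is nonnegative and has at most one nonzero entry. So $t(\Delta_j^\pm)$ is half that entry, and

$$G_\circ=\frac{\phi(u^+)-\phi(u^-)}{2\sqrt J}.$$

By Lemma 4.1(ii), the support sizes of $u^+$ and $u^-$ sum to at least $J$. The coefficients of the two forms therefore sum to at least $(J-2K)/4=J/8$. Their joint norm is at most $\sqrt{J/2}$. Lemma 4.1(iii) now gives

$$\dot G_\circ\ge\frac1{2\sqrt J}\Big(\frac J8\cdot\frac1{3\sqrt J}-0.002\sqrt{J/2}\Big)\ge\frac1{50}.\qquad∎$$

### Proof of Lemma 4.3

**Forbidden boxes.** Fix a clause and a set $A\subset[J]$ of size $K$. A tuple $(a_j)_{j\in A}$ determines an assignment. The values of the clause's variables under it are $\sum_{j\in A}\lambda_j(a_j)$, for some $\mathbb F_2$-linear maps $\lambda_j:\Sigma\to\mathbb F_2^3$.

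For each $(\sigma_j)_{j\in A}$ whose sum falsifies the clause, call $\prod_{j\in A}\lambda_j^{-1}(\sigma_j)$ a *forbidden box*. There are $2^{O(J)}k^3$ boxes in total. A tuple indexed by $A$ lies in no forbidden box exactly when it is the restriction of the codeword of a satisfying assignment.

**The polytope.** Let $H\in[n^8,2n^8)$ be a power of two. For $\alpha\in\Sigma$, let $h_\alpha(a)\in[H]$ be given by the first $\log H$ bits of $\alpha a$. For uniform $\alpha$, two distinct symbols collide with probability $1/H$.

Let $\mathcal P$ consist of the vectors $\pi$ such that, for every $\alpha$, there are $t_\gamma\ge0$ and $\pi^\gamma\in\mathbb R_+^\Omega$, indexed by $\gamma\in[H]^J$, with:

(a) $\pi=\sum_\gamma\pi^\gamma$ and $\sum_\gamma t_\gamma\le1$;

(b) each block $\pi_j^\gamma$ has total mass $t_\gamma$ and is supported on $h_\alpha^{-1}(\gamma_j)$;

(c) $\sum_{j\in A}\pi^\gamma_j(\Sigma\setminus S_j)\ge t_\gamma$ for every forbidden box $\prod_{j\in A}S_j$.

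This description has size $|\Sigma|^{O(1)}n^{O(J)}$, which is short. Clearly $0\in\mathcal P$. If $\varphi$ is satisfiable, placing all mass on the hash tuple of its codeword shows that $\chi\in\mathcal P$.

**The inequality.** Fix $\pi$ and $\theta$. Let $S\subset\Sigma$ be the set of symbols occurring in the support of $\theta$, so $|S|\le n$. Call a symbol $a\notin S$ *stray* if $h_\alpha(a)\in h_\alpha(S)$.

For random $\alpha$, the expected mass of $\pi$ on stray symbols is at most $Jn/H$. The map $h_\alpha$ fails to be injective on $S$ with probability less than $1/2$. So we may fix $\alpha$ for which it is injective on $S$ and the stray mass is at most $2Jn/H$.

For each $\gamma$, let $A_\gamma=\{j:\gamma_j\in h_\alpha(S)\}$. For $j\in A_\gamma$, let $a_j\in S$ be the preimage of $\gamma_j$. By (b),

$$\langle\theta,\pi^\gamma\rangle\le t_\gamma\sum_{j\in A_\gamma}\theta_{j,a_j}.$$

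There are three cases.

- If $|A_\gamma|<K$, the right side is at most $Kt_\gamma$.
- Suppose $|A_\gamma|\ge K$ and no $K$-subtuple of $(a_j)$ lies in a forbidden box. Since the satisfying assignment is unique, every $(j,a_j)$ is true. The right side is at most $t_\gamma\langle\theta,\chi\rangle$.
- Suppose some $K$-subtuple lies in a forbidden box. For $j\in A_\gamma$, all mass of $\pi_j^\gamma$ away from $a_j$ is stray. By (c), $t_\gamma$ is at most the stray mass of $\pi^\gamma$. The right side is at most $J$ times that mass.

Summing over $\gamma$ proves the claim, since $2J^2n/H\le\kappa$ for large $n$. ∎

### Proof of Lemma 4.4

Let

$$\Theta=\{\theta\in[0,1]^\Omega:\langle\theta,\pi\rangle\le K\text{ for all }\pi\in\mathcal P\}.$$

By Lemma 4.3, $\Theta\subset\Theta^\circ$. Moreover $\theta/(1+\kappa)\in\Theta$ for every $\theta\in\Theta^\circ$ with at most $n$ nonzero entries.

Let $q$ be the piecewise linear interpolant of $t^2$ on $[-1,1]$ at the multiples of $\kappa$. It is even and convex, with $q(0)=0$ and $t^2\le q(t)\le t^2+\kappa^2$. Define

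$$C=\Big\{r\in[-1,1]^\Omega:\sum_\omega\theta_\omega q(r_\omega)\le1\text{ for all }\theta\in\Theta\Big\}.$$

A point $r$ of the cube lies in $C$ exactly when some vector in the polar of $\Theta$ dominates $(q(r_\omega))_\omega$. Thus $C$ has a short description. It is a convex body invariant under sign changes, so it is the unit ball of a norm.

Let $r$ have at most $n$ nonzero entries. If $r\in C$, restricting any $\theta\in\Theta^\circ$ to the support of $r$ shows that $\|r\|_\circ^2\le1+\kappa$. Conversely, $\|r\|_\circ^2\le1-\kappa$ implies $r\in C$, because $n\kappa^2\le\kappa$. Using homogeneity and $\|r\|_\circ\le\|r\|$, we get

$$\big|\|r\|_\circ^2-\|r\|_C^2\big|\le\kappa\|r\|_C^2\le2\kappa\|r\|^2. \tag{9}$$

Let $r_C$ and $r_\circ$ be the two prox points of $z^+$. Zeroing a coordinate increases neither norm, so both points are supported within the support of $z^+$. Both have Euclidean norm at most $\|z^+\|\le2$.

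Each prox objective exceeds its minimum by at least the squared distance to its minimizer. Adding these two inequalities and applying (9) gives $2\|r_C-r_\circ\|^2\le16\kappa$. The same holds for $z^-$. The remaining operations in (7) are $O(1)$-Lipschitz, so the error is $O(\sqrt\kappa)=O(n^{-2})$. ∎

### Proof of Lemma 4.5

**Three projections.** Put $w=(x,v,1)$. Problem (6) projects $w$ onto the cone

$$\mathcal K_1=\{(\Xi(z^+-z^-),\,z,\,-\tau\mathbf 1^\top z):z\ge0\}.$$

Let $\mathcal K_2$ be the product of two $\|\cdot\|_C$-cones and an orthant that carries a copy of $z$. Let $\mathcal K_3$ be the product of $2J$ copies of the $\ell_\infty$-cone. All three cones have short descriptions, and

$$G_C=W_4\,\Pi_{\mathcal K_3}W_3\,\Pi_{\mathcal K_2}W_2\,\Pi_{\mathcal K_1}W_1w$$

for rational matrices with $\|W_i\|\le2$. Divide each $W_i$ by 32. By homogeneity, this multiplies the output by $2^{-20}$.

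Put $\mathcal K=\mathcal K_1\times\mathcal K_2\times\mathcal K_3$. The stacked projections form the unique solution of $a=\Pi_{\mathcal K}(Wa+Vw)$. Here $W$ is block subdiagonal and $\|W\|,\|V\|\le1/16$. The output is $c^\top a$, with $\|c\|\le1/16$.

**One quadratic program.** Let $\mathcal K^*$ be the dual cone. On $\mathcal C=\mathcal K\times\mathcal K^*$, consider

$$\tfrac12\|a-a'-Wa-Vw\|^2+\langle a,a'\rangle. \tag{10}$$

This function is nonnegative. Moreau's theorem [18] states that $a\in\mathcal K$, $a'\in\mathcal K^*$, $a-a'=u$ and $\langle a,a'\rangle=0$ hold exactly when $a=\Pi_{\mathcal K}u$ and $a'=a-u$. So (10) has a unique zero on $\mathcal C$, and its $a$-part consists of the stacked projections.

With $y=(a,a')$, expression (10) equals, up to a term independent of $y$,

$$\tfrac12\big[\|y\|^2-2\langle a-a',Wa\rangle+\|Wa\|^2\big]-\langle a-a'-Wa,Vw\rangle.$$

The bracket lies between $0.8\|y\|^2$ and $1.2\|y\|^2$. Multiplying by $3/2$ gives an objective $\Phi(y)=\frac12y^\top Qy-y^\top Ew$ with $I\preceq Q\preceq2I$ and $\|E\|\le1/4$. Let $y_0$ be its minimizer on $\mathcal C$.

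**Explicit constraints.** Write $\mathcal C=\{y:\exists\,o,\ A_1y+A_2o\le0\}$, using a short system with $p$ rows. Minimize $\Phi(y)+\frac12\|o\|^2$ subject to

$$A_1y+\mu^{-1}A_2o\le\beta,\qquad\text{where }\beta\ge0\text{ and }\|\beta\|\le\mu.$$

Extend $Q$ by an identity block, and extend $E$ and $c$ by zeros. Let $(y_1,o_1)$ be the minimizer. Since $0$ is feasible and $\|Ew\|\le1$, both $y_0$ and $y_1$ have norm at most 1.

Hoffman's bound [12] states that the distance to the solution set of a feasible linear system is at most a constant times the violation. For a rational matrix, this constant is at most exponential in a polynomial of its bit length. So there is a computable $H_0$, with $\log H_0$ short, for which two things hold:

- $y_0$ has a feasible lift with $\|o\|\le H_0\mu$.
- $y_1$ is within $H_0\mu$ of some $y_2\in\mathcal C$.

For $H_0\mu\le1$, it follows that

$$\tfrac12\|y_2-y_0\|^2\le\Phi(y_2)-\Phi(y_0)=O(H_0\mu).$$

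Taking $\mu=n^{-5}/H_0$ gives $\|y_1-y_0\|\le n^{-2}$ for large $n$.

**LICQ.** Draw each $\beta_i$ independently and uniformly from a grid of at least $n2^p$ points in $[0,\mu/p]$. A linearly dependent set of rows can be active simultaneously only if a fixed nontrivial combination of the $\beta_i$ vanishes. This has probability at most $1/(n2^p)$. A union bound over the sets of rows gives LICQ with probability at least $1-1/n$. Finally, rescale the inequalities so that $\|B\|\le1$. ∎

### Proof of Lemma 4.6

There are at most $4^p$ hyperplanes on which two distinct affine pieces coincide. By continuity, $\psi$ is affine on every cell of their arrangement.

Put $\nu=4^{-p}n^{-3}$, and take a $\nu$-net of the ball of radius $1/4$ with $\exp(O(n(p+\log n)))$ points. Fix a net point $x'$. A unit normal has a coordinate of size at least $n^{-1/2}$. Hence $x'+s$ lies within $2\nu$ of a given hyperplane with probability at most $8\nu n^{3/2}$. It lies that close to some hyperplane with probability at most $8n^{-3/2}$.

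Apply Hoeffding's inequality, with deviation $1/n$, to the indicator of this event and to each coordinate of $\nabla\psi(x'+s)$. Use the unrounded shifts. Each application fails with probability at most $2e^{-n^2p/2}$. So with probability $1-o(1)$, all of them succeed at all net points.

Given $x$, let $x'$ be a nearest net point. Moving from $x'$ to $x$ and rounding the shift moves each argument by at most $2\nu$. This changes the gradient for only an $O(1/n)$ fraction of the indices. Thus the empirical gradient at $x$ is within $O(n^{-1/2})$ of $\mathbb E\nabla\psi(x'+s)$.

Finally, integrating along one coordinate of the cube gives

$$|\mathbb E\,\partial_i(\psi-\psi^\circ)(x'+s)|\le4n\cdot O(n^{-2}).$$

The two expected gradients therefore differ by $O(n^{-1/2})$. ∎

### Proof of Theorem 4.1

Take the program of Lemma 4.5, with $p$ constraints. Let $T$ be the least perfect square with $T\ge n^4p$, and draw shifts as in Lemma 4.6.

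Form the product of $T$ copies of the program. Copy $i$ has Hessian $Q$, constraints $By_i\le\beta/\sqrt T$, linear term $E(x+s_i,v,1)/\sqrt T$, and output vector $c/\sqrt T$. The product preserves the norm bounds and LICQ. Its linear term has the form $Px+b$.

Let $b_0$ be the value of $b$ at $v=0$, and let $b_0+b_1$ be its value at $v=v^*$. Then $\|b_0\|\le1/2$ and $\|b_1\|\le\|v^*\|/4\le\eta$. If $\varphi$ is unsatisfiable, then $b_1=0$. For $b=b_0+b_1$,

$$F(x)=\sqrt{1+\|x\|^2}+\bar\Psi(x),\qquad\bar\Psi(x)=\frac1T\sum_i\Psi(x+s_i,v^*).$$

The function $\bar\Psi$ is globally $\frac1{64}$-Lipschitz. The first term has the 1-Lipschitz gradient $x/\sqrt{1+\|x\|^2}$.

By Lemmas 4.4 and 4.5, we may apply Lemma 4.6 with $\psi=\Psi(\cdot,v^*)$ and $\psi^\circ=2^{-20}G_\circ(\cdot,v^*)$. Linear inequalities that hold for almost all gradients on an open set also hold for all Clarke subgradients there.

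(i) By Lemma 4.2, $\|\nabla\bar\Psi\|=o(1)$ almost everywhere on the ball of radius $1/4$. Consider the component along $x/\|x\|$ of any element of $\partial_\delta F(x)$.

- If $2^{-27}\le\|x\|\le1/8$, it is at least $2^{-28}-\delta-o(1)>\epsilon$.
- If $\|x\|>1/8$, it is at least $\frac19-\delta-\frac1{64}>\epsilon$.

(ii) By (5), $\|e\|\le1.001$. By Lemma 4.2, for large $n$, the component of $\nabla\bar\Psi$ along $e/\|e\|$ is at least $2^{-26}$ almost everywhere on the same ball. If $\|x\|<2^{-27}$, every element of $\partial_\delta F(x)$ has component at least $2^{-26}-2^{-27}-\delta>\epsilon$ in that direction. ∎

### Proof of Theorem 5.1

By Chebyshev's inequality and (3), with probability at least $8/9$,

$$\sup|\hat F-F|\le3/\sqrt N=\epsilon\ell/8.$$

Condition on this event. The assumption on $N$ gives $\ell\le\delta\epsilon/64$. Gaussian concentration gives $\Pr(\rho\|Z\|>\delta/4)\le\epsilon/12$.

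**A shifted trial.** Suppose $x$ is not $(\delta,\epsilon)$-stationary for $F$. Then some unit vector $w$ satisfies $\langle g,w\rangle>\epsilon$ for all $g\in\partial_\delta F(x)$. So $F$ increases at rate at least $\epsilon$ along $w$ throughout the $\delta$-ball around $x$.

For the analysis only, consider a trial in which $\rho Z_t$ is replaced with $\rho Z_t+a_tw$, where the $a_t$ are independent and uniform on $[0,\ell]$. Write $\mathbb E'$ and $\Pr'$ for this trial.

Put $X_t=x-\frac\delta2s_tu_t+\rho Z_t$. The segment from $X_t$ to $X_t+\ell w$ lies in the $\delta$-ball, except with probability at most $\epsilon/12$. Since $F$ is 2-Lipschitz,

$$\mathbb E'\langle g_t,w\rangle=\frac{\mathbb E'[\hat F(X_t+\ell w)-\hat F(X_t)]}{\ell}\ge\epsilon-3\cdot\frac\epsilon{12}-\frac\epsilon4=\frac\epsilon2.$$

Expanding $\|u_{t+1}-w\|^2$ and using $\|g_t\|\le2$ gives the regret bound $\sum_t\langle g_t,w-u_t\rangle\le2\sqrt M$. Therefore

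$$\frac1M\sum_t\mathbb E'\langle g_t,u_t\rangle\ge\frac\epsilon4.$$

Integrating over $s_t$ and $Z_t$ gives

$$\mathbb E'[\langle g_t,u_t\rangle\mid u_t,a_t]=\frac2\delta\Big[U(x+a_tw)-U(x-\tfrac\delta2u_t+a_tw)\Big]\le\frac2\delta\Big[U(x)-U(x-\tfrac\delta2u_t)\Big]+\frac{8\ell}\delta.$$

Let $D=\frac2\delta\max_{t\le M}[U(x)-U(x-\frac\delta2u_t)]$, so $D\in[0,2]$. Since $8\ell/\delta\le\epsilon/8$, we obtain $\mathbb E'D\ge\epsilon/8$. Hence $\Pr'(D\ge\epsilon/16)\ge\epsilon/32$.

**Removing the shift.** Given $(a_t)$, the likelihood ratio of the shifted Gaussians to the unshifted ones has second moment $\exp(\sum_ta_t^2/\rho^2)\le e^{M\ell^2/\rho^2}$. By the Cauchy–Schwarz inequality, an actual trial satisfies

$$\Pr(D\ge\epsilon/16)\ge(\epsilon/32)^2e^{-M\ell^2/\rho^2}.$$

So, except with probability $\delta\epsilon/10^4$, one of the $R$ trials yields a candidate that decreases $U$ by at least $\delta\epsilon/32$.

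**The outer loop.** The differences $\hat F(x+\rho Z)-\hat F(x'+\rho Z)$ are bounded by $\delta$ in absolute value. Thus $O(\epsilon^{-2}\log(RM/(\delta\epsilon)))$ evaluations per candidate make all estimates accurate with probability at least $0.9$.

On this event, a round with a candidate as above makes a move, and every move decreases $U$ by at least $\delta\epsilon/128$. Since $U(0)-\inf U\le1+2\rho\sqrt n\le2$, the algorithm stops within its round limit. The total failure probability is at most $1/9+0.1+258/10^4<1/3$.

**Running time.** We have

$$\frac{M\ell^2}{\rho^2}=O\Big(\frac{n+\ln(12/\epsilon)}{N\delta^2\epsilon^4}\Big),$$

and the logarithmic term contributes only a polynomial factor. Each lower-level problem is solved exactly in polynomial time [16].

The piecewise affine part of $\hat F$ has its kinks in at most $4^p$ hyperplanes, where $p$ is the number of constraints. Every query point is Gaussian given the past. Outside an event of negligible probability, all query points are therefore at distance at least $2^{-\operatorname{poly}(\mathsf L,1/\delta,1/\epsilon)}$ from these hyperplanes. So polynomially many bits of precision suffice, and $n+1$ solves give each gradient. ∎

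### Proof of Theorem 5.2

Suppose such an algorithm exists. Given $\varphi$ on $k$ variables, let $n$ be the least integer with $n\ge C_1kN(n)$. Monotonicity of $N$ gives $n/N\le C_1k+1$. Since $N=o(n/\log n)$, we have $\log n=o(k)$. Thus $n$ can be found in time $2^{o(k)}$, and (4) holds for large $k$.

Build the instance of Theorem 4.1. Run the algorithm, up to its time bound, with all $N$ samples equal to $b_0$. Accept if the output has norm at least $2^{-27}$.

If $\varphi$ is unsatisfiable, these samples come from the admissible distribution $\zeta\equiv b_0$. By Theorem 4.1(i), we accept with probability at most $1/3+o(1)$.

If $\varphi$ is satisfiable, consider the distribution

$$\zeta=\begin{cases}b_0+10N\,b_1&\text{with probability }1/(10N),\\ b_0&\text{otherwise.}\end{cases}$$

It has mean $b_0+b_1$ and variance at most $10N\|b_1\|^2\le1$, so it is admissible. With probability at least $0.9$, all $N$ of its samples equal $b_0$. By Theorem 4.1(ii), we accept with probability at least $2/3-0.1-o(1)$.

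A constant number of repetitions therefore decides the promise problem. The instance has length $2^{O(\sqrt{k\log n})}=2^{o(k)}$, so the total time is $2^{c_*C_1k+o(k)}$. For $c_*=s_1/(2C_1)$, this contradicts Assumption 3.3 and [7]. ∎

### Proof of Corollary 5.3

For the upper bound, apply Theorem 5.1 with $N=\lceil n/\log(2n)\rceil+\lceil2^{22}\delta^{-2}\epsilon^{-4}\rceil$.

For the lower bound, suppose an algorithm uses $o(n/\log n)$ samples and time $O(\mathsf L^a)$, where $a\ge1$. Fix a constant $A\ge100$. Given $k$, set $n=2^{\lfloor k/A\rfloor}$ and $N=\lfloor n/(C_1k)\rfloor$. For large $k$, condition (4) holds, and $N=\Theta(n/(A\log n))$ exceeds the algorithm's sample count.

The reduction above then runs in time $2^{O(ak/\sqrt A)}$. For large enough $A$, this contradicts Assumption 3.3 and [7]. ∎
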